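# NORMS AND CONES FOR WHICH STRICTLY DOMINATING POINTS OF THE UPPER IMAGE YIELD EFFICIENT LEAST-DISTANCE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## RÉSUMÉ

Soit E un espace de Banach ordonné par un cône convexe, fermé et saillant Θ ≠ {0}. Nous considérons les ensembles X ayant la propriété de domination et tels que X + Θ soit fermé, ainsi que les points de référence strictement dominants pour X + Θ. Si E est réflexif, les points de X les plus proches d'un tel point de référence sont toujours efficaces si et seulement si la norme est strictement croissante sur Θ et la norme duale est croissante sur le cône dual. Nous traitons aussi les espaces non réflexifs, moyennant une hypothèse de domination supplémentaire, et les problèmes convexes en dimension finie pour plusieurs classes de cônes et de normes.

## ABSTRACT

Let E be a Banach space ordered by a closed, convex, pointed cone Θ ≠ {0}. We consider attainable sets X with the domination property and closed upper image X + Θ, and reference points which are strictly dominating for X + Θ. For reflexive E we prove that least-distance points are always Pareto optimal, without auxiliary constraints, if and only if the norm is strictly increasing on Θ and the dual norm is nondecreasing on the dual cone. In a Hilbert space this means that Θ is self-dual. We also give a necessary and sufficient condition in every Banach space, provided that the part of X + Θ above the reference point has the domination property. This turns a sufficient condition of Skulimowski for two criteria into a characterization in any dimension.

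For convex problems in finite dimension with a solid cone, exact conditions are found when the cone is polyhedral or smooth, and when the norm is smooth and strictly convex and the dual cone is facially exposed.

## 1. Introduction.

Given a set $X$ of attainable values of criteria and a reference point $y$, distance scalarization proposes the solutions of

$$\|x-y\|\to\min,\qquad x\in X. \tag{1}$$

These may be dominated. One would therefore like to know for which norms, ordering cones $\Theta$ and reference points this is excluded.

The classical results assume $X\subset y+\Theta$. It is then enough that the norm be strictly increasing on $\Theta$ (cf. Rolewicz (1975), Wierzbicki (1975), Jahn (1984)). The same position of $y$ is assumed in the results of Weidner (2016) on order unit norms. Other reference points are usually handled by modifying the scalar problem (cf. Wierzbicki (1986), Luque et al. (2015)), or by accepting a weaker conclusion. For instance, Ararat, Ulus and Umer (2022, Prop. 4.6) show, for convex problems and any norm, that a point of $X+\Theta$ nearest to an exterior point is weakly minimal.

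The work closest to ours is Skulimowski (1987), which introduces strictly dominating points. Its Theorem 3.3 gives efficiency for such points when the constraints $x\in y+\Theta$ are added to (1). For two criteria the constraints are removed in Theorem 4.3 and Corollary 4.1 under a further condition on the norm, and in Theorem 3.2 for convex $X$. These conditions are given as sufficient only. The removal of the constraints for more than two criteria is posed there as an open problem. (Dominating points are also the subject of Skulimowski (1989), which was not available to us.)

We solve this problem for points which are strictly dominating for $X+\Theta$, the class used in Corollary 4.1 of Skulimowski (1987). In nonreflexive spaces we also require the domination property for the part of $X+\Theta$ above $y$. Section 3 determines all norms and cones for which the constraints can be removed. Sufficiency is short once the right condition is identified, and most of the work concerns necessity.

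Section 4 treats convex problems in finite dimension, for the classes of cones and norms listed in the abstract. Section 5 shows that strict dominance for $X$ alone does not suffice with three criteria, even for a triangle. It also gives a test for strict dominance under the natural order of $\mathbb R^n$.

## 2. Basic definitions and auxiliary properties.

Throughout, $E$ is a real Banach space with closed unit ball $B$, and $\Theta\ne\{0\}$ is a closed, convex, pointed cone. We write $u\le x$ if $x-u\in\Theta$, and $u<x$ if in addition $u\neq x$. The dual space is ordered by $\Theta^*=\{f\in E^*: f\ge 0 \text{ on }\Theta\}$.

The set of minimal points of $X$ is denoted by $P(X)$, and the set of solutions of (1), possibly empty, by $L(y,X)$. Note that $P(X+\Theta)=P(X)$. The elements of $PD(X):=P(X)-\Theta$ are called *partly dominating*.

**Definition 2.1.** A set $X$ is *$\Theta$-complete*, or has the *domination property*, if $X\subset P(X)+\Theta$. It is *admissible* if it is nonempty and $\Theta$-complete, and $X+\Theta$ is closed.

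These are the standing assumptions of Skulimowski (1987). The next definition is also taken from that paper, with nonemptiness made explicit.

**Definition 2.2.** A point $y$ is *strictly dominating* for $X$, written $y\in SD(X)$, if
$$\emptyset\ne P(X\cap(y+\Theta))\subset P(X).$$

We apply this notion to $X+\Theta$. Put
$$Q_y:=(X+\Theta)\cap(y+\Theta).$$
Let $SD_c(X+\Theta)$ consist of those $y\in SD(X+\Theta)$ for which $Q_y$ is $\Theta$-complete. Directly from the definitions, $y\in SD_c(X+\Theta)$ if and only if

$$Q_y\neq\emptyset\quad\text{and}\quad \forall z\in Q_y\ \ \exists p\in P(X):\ y\le p\le z. \tag{2}$$

The following conditions relate the norm to the order.

- **(M)** If $0\le u<x$, then $\|u\|<\|x\|$.
- **(M\*)** If $0\le f\le g$ in $E^*$, then $\|f\|\le\|g\|$.
- **(C)** For every $x$ there is $z\in\Theta$ with $x\le z$ and $\|z\|\le\|x\|$.
- **(C′)** Whenever $u<x$, there is $z\in\Theta$ with $u\le z$ and $\|z\|\le\|x\|$.

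Condition (M) is that of Rolewicz (1975), and (C) is known as 1-conormality. The two lemmas below are not new, and we prove them for completeness. The first is a standard existence argument. The duality in the second goes back to Ng (1969) and Robinson and Yamamuro (1983); cf. Messerschmidt (2015, Thm. 3.7).

**Lemma 2.1.** If $E$ is reflexive and (M) holds, then every closed subset $Q$ of $y+\Theta$ is $\Theta$-complete. In particular, $SD_c(X+\Theta)=SD(X+\Theta)$ for admissible $X$.

*Proof:* Let $z\in Q$, and let $K$ be a nonempty chain in $Q\cap(z-\Theta)$. By (M), $K$ is bounded. The sets $\overline{\operatorname{conv}}\,\{k'\in K:k'\le k\}$, $k\in K$, are nested and weakly compact, so they have a common point $w$. This point is a lower bound of $K$.

Given $\varepsilon>0$, choose a convex combination $c$ of points of $K$ with $\|c-w\|<\varepsilon$. The least point $k$ in this combination satisfies $0\le k-w\le c-w$, whence $\|k-w\|<\varepsilon$. Thus $w\in Q$. Zorn's lemma gives a minimal point of $Q$ below $z$. q.e.d.

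Define
$$D:=(B\cap\Theta)-\Theta,\qquad \|f\|_+:=\sup f(B\cap\Theta).$$
Condition (C) says that $B\subset D$.

**Lemma 2.2.** The following are equivalent:

a) (M\*) holds;

b) $\|f\|=\|f\|_+$ for all $f\in\Theta^*$;

c) $B\subset\overline D$.

Moreover, (C) ⇒ (C′) ⇒ (M\*), and these three conditions are equivalent if $E$ is reflexive.

*Proof:* For $f\in\Theta^*$ put $c=\|f\|_+$ and
$$\rho(x)=\inf\{c\|x+\theta\|-f(\theta):\theta\in\Theta\}.$$
Then $|\rho(x)|\le c\|x\|$ and $\rho$ is sublinear. By the Hahn–Banach theorem there is a linear $g\le\rho$. We have $\|g\|\le c$ and $g(-\theta)\le-f(\theta)$ for $\theta\in\Theta$, so $f\le g$. Hence a) implies b). The converse holds because $\|\cdot\|_+$ is nondecreasing.

The support function of $D$ equals $\|\cdot\|_+$ on $\Theta^*$ and $+\infty$ elsewhere. Therefore b) and c) are equivalent.

Clearly (C) implies (C′). Taking $u=x-\varepsilon\theta$ with $\theta>0$ and letting $\varepsilon\downarrow0$, we see that (C′) implies c). In a reflexive space $B\cap\Theta$ is weakly compact, so $D$ is closed and c) gives (C). q.e.d.

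## 3. Distance minimization without auxiliary constraints.

We begin with the general characterization. It requires no convexity or connectedness of $X$, and $\Theta$ need not be solid or define a lattice.

**Theorem 3.1.** The following are equivalent:

a) $L(y,X)\subset P(X)$ for every admissible $X$ and every $y\in SD_c(X+\Theta)$;

b) (M) and (C′) hold.

*Proof:* Assume b). By translation we may take $y=0$. Suppose that $x\in L(0,X)$ and that $u<x$ for some $u\in X$. Choose $z$ as in (C′). Then $z\in Q_0$, and (2) gives $p\in P(X)$ with $0\le p\le z$.

Since $\|p\|\ge\|x\|\ge\|z\|$, condition (M) forces $p=z$. Thus $u\le p$, and minimality of $p$ gives $u=p$. Now $0\le u<x$, so $\|u\|<\|x\|$. This contradicts the choice of $x$.

Assume now a). We proceed in four steps.

*Step 1. Condition (M) holds.* Let $0\le u<x$ and $X=\{u,x\}$. This set is admissible and satisfies (2) with $y=0$. Since $x$ is dominated, it is not a least-distance point. Hence $\|u\|<\|x\|$.

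*Step 2. We have*

$$u<x,\quad \|x\|\le1\le\|u\|\quad\Longrightarrow\quad u\in D. \tag{3}$$

Suppose that $u,x$ satisfy the hypotheses of (3), but $u\notin D$. Put
$$S=\{s\in\Theta:\|s\|=1\},\qquad X=S\cup\{u,x\}.$$
By (M),
$$X+\Theta=\{z\in\Theta:\|z\|\ge1\}\cup(u+\Theta),$$
which is closed.

Again by (M), distinct points of $S$ are incomparable and $u\notin\Theta$. Since $u\notin D$, neither $u$ nor $x$ lies below a point of $S$. Therefore $P(X)=S\cup\{u\}$, and $X$ is admissible.

Every $z\in Q_0$ has $\|z\|\ge1$; for $z\ge u$ this follows from $u\notin D$. Thus (2) holds for $y=0$, with $p=z/\|z\|$. But $x$ belongs to $L(0,X)$ and is dominated, contrary to a).

*Step 3. Condition (M\*) holds.* If $x\in B$ and $s\in S$, then $\|x-2s\|\ge1$, so $x-2s\in D$ by (3). It follows that $E=\Theta-\Theta$ and that

$$\|f\|\le\|f\|_++2\inf f(S)\qquad\text{for } f\in\Theta^*. \tag{4}$$

Let $0\le f\le g$ with $h:=g-f\ne0$. The function
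$$\mu(t)=\inf\,(f-th)(S)$$
is Lipschitz, and $\mu(0)\ge0$. Since $E=\Theta-\Theta$, the functional $h$ is positive somewhere on $S$, so $\mu(t)<0$ for large $t$.

Choose $t\ge0$ with $\mu(t)=0$ and put $k=f-th$. Then $0\le k\le g$, and (4) gives
$$\|k\|\le\|k\|_+\le\|g\|.$$
As $f=(k+tg)/(1+t)$, we obtain $\|f\|\le\|g\|$.

*Step 4. Condition (C′) holds.* By Lemma 2.2, $B\subset\overline D$. The usual iteration from the open mapping theorem now shows that $D$ contains the open unit ball.

Indeed, let $\|v_0\|<1$. Choose $r_n>0$ with $r_0\ge\|v_0\|$ and $\sum_{n\ge0} r_n\le1$. Given $v_n$ with $\|v_n\|\le r_n$, choose $z_n,\theta_n\in\Theta$ such that $\|z_n\|\le r_n$ and
$$v_{n+1}:=v_n-z_n+\theta_n$$
has norm at most $r_{n+1}$. Then $v_0\le z_0+\dots+z_n+v_{n+1}$. In the limit, $v_0\le\sum z_n\in B\cap\Theta$.

Finally, let $u<x$. If $x=0$, take $z=0$ in (C′). Otherwise normalize $\|x\|=1$. Then $u\in D$, by (3) if $\|u\|\ge1$ and by the preceding paragraph if $\|u\|<1$. q.e.d.

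One may ask for more, namely that the auxiliary constraints have no effect at all on the set of solutions.

**Theorem 3.2.** Conditions (M) and (C) hold if and only if

$$L(y,X)=L\big(y,\,X\cap(y+\Theta)\big)\subset P(X) \tag{5}$$

for every admissible $X$ and every $y\in SD_c(X+\Theta)$.

*Proof:* Assume (M) and (C), and let $y=0$. For $x\in X$ choose $z$ as in (C), and then $p$ as in (2). We obtain
$$p\in P(X)\cap\Theta,\qquad \|p\|\le\|z\|\le\|x\|.$$
Hence the two problems in (5) have the same infimum. If $x\in L(0,X)$, the three norms are equal. Then $p=z\ge x$ by (M), so $x=p$. This proves (5).

Conversely, (5) implies (M) by Theorem 3.1. Suppose that $x\in B\setminus D$; in particular $x\notin\Theta$. As in Step 2 above, $X=S\cup\{x\}$ is admissible and satisfies (2) with $y=0$. But $x\in L(0,X)\setminus\Theta$, contrary to (5). q.e.d.

Combining both theorems with Lemmas 2.1 and 2.2, we get a statement in terms of the original definition of strict dominance.

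**Corollary 3.1.** If $E$ is reflexive, the following are equivalent:

a) $L(y,X)\subset P(X)$ for every admissible $X$ and every $y\in SD(X+\Theta)$;

b) (5) holds for all such $X$ and $y$;

c) (M) and (M\*) hold.

**Corollary 3.2.** If $E$ is a Hilbert space, the conditions of Corollary 3.1 hold if and only if $\Theta=\Theta^*$.

*Proof:* Expanding $\|u+t\theta\|^2$ for $u,\theta\in\Theta$ and $t>0$ shows that (M) is equivalent to $\Theta\subset\Theta^*$ (cf. Rolewicz (1975)). The same computation in $\Theta^*$ shows that (M\*) is equivalent to $\Theta^*\subset\Theta^{**}=\Theta$. q.e.d.

**Example 3.1.** Conditions (M) and (C) hold in the following cases.

(i) Weighted $\ell_q$ norms on $\mathbb R^n$, and the spaces $L_q$, with $1\le q<\infty$ and the natural order. Take $z=x^+$ in (C). Passing to the positive part is also the idea behind the penalty functions of Wierzbicki (1975).

(ii) Symmetric matrices with the semidefinite order and the Schatten $q$-norm, $1\le q<\infty$. For (C), take the spectral positive part. For (M), note that passing from $u$ to $x>u$ decreases no ordered eigenvalue and increases the trace.

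(iii) Any solid cone in $\mathbb R^n$, with the norm
$$N(x)=\min\{\|a\|+\|b\|:\ x=a-b,\ a,b\in\Theta\},$$
where $\|\cdot\|$ satisfies (M). Indeed, $N=\|\cdot\|$ on $\Theta$ by (M), and a minimizing $a$ serves as $z$ in (C). Thus a norm satisfying Rolewicz's condition can be made to satisfy Corollary 3.1 without changing its values on $\Theta$.

**Remark 3.1.** In Skulimowski (1987), condition (9) is (M). Condition (18), read in a basis spanning $\Theta\subset\mathbb R^2$ as in the proof given there, implies that each coordinate attains its maximum on $B$ at a point of $\Theta$. One of these two points majorizes any $x\in B$ whose coordinates have opposite signs, so (C) follows.

Our Corollary 3.1 therefore contains Corollary 4.1 of that paper for solid cones. It also contains Theorem 4.3 for closed connected planar $X$, for which $SD(X)=SD(X+\Theta)$ by Section 4 of that paper.

## 4. Convex attainable sets.

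In this section $E$ is finite-dimensional and $\Theta$ is solid. The set constructed in Step 2 of Theorem 3.1 need not have a convex upper image. One may therefore expect weaker conditions for the following property.

**(V)** $L(y,X)\subset P(X)$ whenever $X$ is admissible, $X+\Theta$ is convex and $y\in SD(X+\Theta)$.

**Definition 4.1.** We call $(x,g)$ a *boundary pair* if $g\in\partial\Theta^*$ and $\|x\|=\|g\|=g(x)=1$. For such a pair put
$$\Theta_g=\{z\in\Theta:g(z)\ge1\},\qquad F_g=\Theta\cap\ker g.$$

Recall that an element of $\Theta^*$ belongs to $\partial\Theta^*$ exactly when it vanishes at a nonzero point of $\Theta$. Thus $F_g\ne\{0\}$. Also $g=1$ on $P(\Theta_g)$, since $z/g(z)\le z$ for $z\in\Theta_g$.

**Lemma 4.1.**

a) If $x\in PD(\Theta_g)$ for every boundary pair $(x,g)$, then (V) holds.

b) If (V) holds, then so does (M), and $x\in\overline{PD(\Theta_g)}$ for every boundary pair $(x,g)$.

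*Proof:* a) Let $y=0$ and $A=X+\Theta$. It suffices to prove $L(0,A)\subset P(A)$. Indeed, $L(0,A)$ is nonempty and $P(A)=P(X)\subset X$, so this inclusion gives $L(0,X)=L(0,A)$.

Let $x\in L(0,A)$. If $x=0$, then $x\in P(Q_0)\subset P(A)$. Otherwise rescale so that $\|x\|=1$. Separating $A$ from the open unit ball, we find $g$ with
$$\|g\|=g(x)=1,\qquad g\ge1\ \text{ on } A.$$
Since $A+\Theta=A$, we have $g\in\Theta^*$.

Suppose that $u\in A$ and $u<x$. Then $g(x-u)=0$, so $(x,g)$ is a boundary pair. Choose $m\in P(\Theta_g)$ with $x\le m$. Since $m\in Q_0\subset\Theta_g$, the point $m$ is minimal in $Q_0$, and hence in $A$. This contradicts $u<m$.

b) The set $\{u,x\}$ in Step 1 of Theorem 3.1 has the convex upper image $u+\Theta$. Hence (V) implies (M).

Suppose that $x\notin\overline{PD(\Theta_g)}$ for some boundary pair. Choose a small $e\in\operatorname{int}\Theta$ such that $v:=x-2e\notin PD(\Theta_g)$. Then

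$$(v+\Theta)\cap P(\Theta_g)=\emptyset. \tag{6}$$

We use the characteristic function of the cone,
$$\varphi(w)=\int_{\Theta^*}\exp(-f(w))\,df .$$
It is finite, continuous and convex on $\operatorname{int}\Theta$, and tends to $+\infty$ at every boundary point (cf. Faraut and Korányi (1994), Sec. I.3). The formula shows that $\varphi(w+\theta)<\varphi(w)$ for $\theta>0$. Consequently,
$$W:=v+\{w\in\operatorname{int}\Theta:\varphi(w)\le\varphi(e)\}$$
is a closed convex subset of $v+\Theta$ with

$$W+(\Theta\setminus\{0\})\subset\operatorname{int}W,\qquad x\in\operatorname{int}W. \tag{7}$$

Put $X=W\cap\{g\ge1\}$. This set is closed and convex, equals $X+\Theta$, and is admissible by Lemma 2.1. Since $\|z\|\ge g(z)\ge1$ on $X$, we have $x\in L(0,X)$. However, $x-\theta\in X$ for small $\theta\in F_g\setminus\{0\}$, so $x$ is dominated.

To contradict (V), it remains to check that $0\in SD(X)$. The set $Q_0=W\cap\Theta_g$ is nonempty because $\Theta$ is solid, and it has minimal points by Lemma 2.1. Let $m$ be any of them. By (6) there is $m'\in\Theta_g$ with $m'<m$.

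The segment from $m'$ to $m$ lies in $\Theta_g$. By minimality of $m$, it meets $W$ only at $m$. Thus $m\notin\operatorname{int}W$. By (7), $m$ is minimal in $W$, and hence in $X$. q.e.d.

**Theorem 4.1.** Let $\Theta$ be polyhedral and the norm arbitrary. Then (V) holds if and only if $x\in PD(\Theta_g)$ for every boundary pair $(x,g)$. For $\Theta=\mathbb R^n_+$ the condition on the pair reads
$$x_i\ge0\ \text{ if } g_i>0,\qquad x_i\le0\ \text{ if } g_i=0.$$

*Proof:* Let a minimal point $m$ of the polyhedron $\Theta_g$ lie in the relative interior of a face. Each point of that face occurs with positive weight in a convex combination of points of the face equal to $m$, so it is minimal too. Thus $P(\Theta_g)$ is a union of faces. It follows that $PD(\Theta_g)$ is a finite union of polyhedra, hence closed, and Lemma 4.1 applies.

For the orthant, $P(\Theta_g)$ consists of those $m\ge0$ with $g(m)=1$ and $m_i=0$ whenever $g_i=0$. If $x\le m$, then $g(x)=g(m)$ forces $x_i=m_i$ whenever $g_i>0$. This gives the stated signs. Conversely, with these signs one can take $m=x^+$. q.e.d.

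Call $\Theta$ *smooth* if it has a unique supporting hyperplane at each nonzero boundary point. Consider the restriction of (M\*) to the boundary of the dual cone:

$$0\le f\le g,\quad g\in\partial\Theta^*\quad\Longrightarrow\quad\|f\|\le\|g\|. \tag{8}$$

**Theorem 4.2.** Property (V) always implies (M) and (8). The converse holds in each of the following cases:

a) $\Theta$ is smooth and the norm is arbitrary;

b) the norm is smooth and strictly convex, and all faces of $\Theta^*$ are exposed.

In case a), condition (8) is automatic, so (V) is equivalent to (M).

*Proof:* Assume (V). Lemma 4.1 gives (M). Suppose that $0\le f\le k$, $k\in\partial\Theta^*$ and $\|f\|>\|k\|$. For small $t\in(0,1)$, the functional $g=(1-t)f+tk$ satisfies $\|g\|>\|k\|$. Also $f\le g\le k$, so $g\in\partial\Theta^*$.

Rescale all three functionals so that $\|g\|=1$, and choose $x$ such that $(x,g)$ is a boundary pair. Since $k(x)<1=g(x)$, we have $f(x)>1$. On the other hand, $0\le f\le g$ implies that $f\le1$ on $\overline{PD(\Theta_g)}$. This contradicts Lemma 4.1 b), so (8) holds.

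Now assume (M) and (8), and fix a boundary pair $(x,g)$. We first prove that, for $h\in\Theta^*\setminus\{0\}$:

(i) if $h$ vanishes at a nonzero point of $F_g$, then $h(x)\ge0$;

(ii) if $h$ vanishes on all of $F_g$, then $h(x)>0$.

In case a), such an $h$ is a positive multiple of $g$, which proves both claims. For the same reason, in (8) we have $f=\lambda g$ with $0\le\lambda\le1$, so (8) is automatic.

In case b), let $h$ be as in (i). For $t>0$ we have $g+th\in\partial\Theta^*$, so $\|g+th\|\ge\|g\|$ by (8). Since the norm is strictly convex, the dual norm is differentiable at $g$ with gradient $x$. Hence $h(x)\ge0$.

For (ii), let $G$ be the face of $\Theta^*$ containing $g$ in its relative interior. As $G$ is exposed, there is $\theta\in\Theta$ such that
$$G=\{k\in\Theta^*:k(\theta)=0\}.$$
Here $\theta\in F_g$, so $h\in G$. Therefore $f=g-th\in G$ for small $t>0$, and $\|f\|\le1$ by (8). If $h(x)=0$, then $f$ and $g$ are distinct norming functionals of $x$, contrary to smoothness of the norm. Together with (i), this proves (ii).

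By Lemma 4.1 a), it remains to show that $x\in PD(\Theta_g)$. If $x\in\Theta$, then $x\in P(\Theta_g)$ by (M), because all points of $\Theta_g$ have norm at least 1.

Let $x\notin\Theta$. The set $x+F_g$ meets $\operatorname{int}\Theta$. Otherwise separation would give a nonzero $h\in\Theta^*$ vanishing on $F_g$ with $h(x)\le0$, contrary to (ii). Choose $\theta\in F_g$ and $t\in(0,1)$ such that
$$x+\theta\in\operatorname{int}\Theta,\qquad m:=x+t\theta\in\partial\Theta.$$

Take $h\in\Theta^*\setminus\{0\}$ with $h(m)=0$. Since $h(x+\theta)>0$, we have $h(x)<0$. By (i), $h$ is positive on $F_g\setminus\{0\}$.

If $\eta\in\Theta$ and $m-\eta\in\Theta_g$, then $g(m)=1$ and $h(m)=0$ force $g(\eta)=h(\eta)=0$. Thus $\eta=0$. Therefore $x\le m\in P(\Theta_g)$. q.e.d.

Expanding squares as in Corollary 3.2 gives the Euclidean case.

**Corollary 4.1.** Let the norm be Euclidean, and let all faces of $\Theta^*$ be exposed. Then (V) holds if and only if $\Theta\subset\Theta^*$ and $\langle f,h\rangle\ge0$ for any $f,h$ in a common proper face of $\Theta^*$.

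For example, a circular cone of half-angle $\alpha$ has property (V) exactly when $\alpha\le\pi/4$. Without convexity, Corollary 3.2 requires $\alpha=\pi/4$.

For a simplicial cone in a Euclidean space of dimension at least three, any two generators of $\Theta^*$ share a proper face. In that case self-duality is necessary even for convex problems.

**Remark 4.1.** Every solid cone in the plane is smooth. Moreover, $SD(X+\Theta)=PD(X)$ for admissible planar $X$ with convex upper image (Skulimowski (1987), Thm. 4.1). Thus, for solid cones, Theorem 3.2 of that paper follows from the planar case of Theorem 4.2 a).

## 5. Further properties of strictly dominating points.

We now ask whether a larger class of reference points could have been used. In this section $E=\mathbb R^n$ and $\Theta=\mathbb R^n_+$.

**Example 5.1.** Let $X\subset\mathbb R^3$ be the triangle with vertices
$$a=(-2,1,1),\qquad b=(-1,1,1),\qquad c=(0,0,3).$$
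Then $X\cap\Theta=\{c\}$. The point $c$ is minimal, being the only minimizer of the second coordinate on $X$. Hence $0\in SD(X)\subset PD(X)$.

On $X$ we have $-z_1+z_2+z_3\ge3$. Hölder's inequality therefore gives
$$\|z\|_q\ge3^{1/q}=\|b\|_q\qquad(z\in X,\ 1\le q<\infty).$$
Thus $b$ is a least-distance point for each of these norms, although $a<b$.

So $SD(X+\Theta)$ cannot be replaced by $SD(X)$ or $PD(X)$ in our results, even for compact convex $X$. In particular, Theorems 3.2 and 4.3 of Skulimowski (1987) do not extend literally to three criteria.

The next theorem describes $SD(X+\Theta)$ for any number of criteria. The symbol $\vee$ denotes the coordinatewise maximum. The last part of the proof follows the idea of approximation by compromise solutions (cf. Gearhart (1979)).

**Theorem 5.1.** Let $X\subset\mathbb R^n$ be admissible. Consider the conditions:

a) $y\in SD(X+\Theta)$;

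b) for every $p\in P(X)$ there is $p'\in P(X)$ with $y\le p'\le p\vee y$;

c) $L(y,X+\Theta)\subset P(X)$ for every positively weighted $\ell_q$ norm, $1\le q<\infty$.

Then a) and b) are equivalent and imply c). If $P(X)$ is closed, all three are equivalent.

*Proof:* We have
$$Q_y=\bigcup_{p\in P(X)}\big((p\vee y)+\Theta\big).$$
Hence b) is equivalent to (2), and so to a) by Lemma 2.1. Theorem 3.2, applied to $X+\Theta$, and Example 3.1 (i) show that a) implies c).

Assume c), let $P(X)$ be closed, and take $y=0$. By Lemma 2.1, $P(Q_0)\neq\emptyset$. Fix $m\in P(Q_0)$. For $k=1,2,\dots$, let $a^k$ minimize over $Q_0$ the norm
$$N_k(z)=\Big(\sum_{i=1}^n\frac{|z_i|^k}{(m_i+1/k)^k}\Big)^{1/k}.$$
For $z\in X+\Theta$ we have $z\vee0\in Q_0$ and $N_k(z\vee0)\le N_k(z)$. So $a^k$ also minimizes $N_k$ over $X+\Theta$, and c) gives $a^k\in P(X)$.

From $N_k(a^k)\le N_k(m)\le n^{1/k}$ we obtain
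$$0\le a_i^k\le n^{1/k}(m_i+1/k).$$
The sequence thus has a cluster point in $Q_0$ lying below $m$. By minimality this point is $m$. Since $P(X)$ is closed, $m\in P(X)$. q.e.d.

Hence, for a closed Pareto set, $SD(X+\Theta)$ is the largest set of reference points which guarantees efficiency for all these norms and all admissible sets with that Pareto set. If $P(X)$ is given as a list of $N$ points, condition b) can be checked with $O(nN^2)$ comparisons.

## 6. Final remarks.

In a reflexive criteria space, and for reference points in $SD(X+\Theta)$, the validity of unconstrained distance minimization over all admissible sets depends on two monotonicity properties. The first is the classical condition on the norm. The second concerns the dual norm and is what allows the auxiliary constraints to be dropped. Both can be checked when a decision support system is designed, before the attainable set is known.

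Two questions remain open. In the convex case, Lemma 4.1 leaves a gap between $PD(\Theta_g)$ and its closure. We have closed it only for the cones and norms of Theorems 4.1 and 4.2, and only in finite dimension. Also, the test in Theorem 5.1 presupposes knowledge of $P(X)$, and it would be useful to have a test working directly with the constraints and criteria of the problem.
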